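# Polynomial Certificates of Lipschitz Continuity for ReLU Networks Collapse to LipSDP

Claude

*Autonomous unpublished manuscript*

## Abstract

LipSDP certifies a Lipschitz bound for a neural network with one constant multiplier per neuron. It ignores the biases and never compares two neurons. We ask how much is gained by using the exact polynomial description of a ReLU network at both inputs, all products of its constraints, and sum-of-squares multipliers of arbitrary degree.

For the global Lipschitz constant, nothing is gained: the best bound is exactly that of LipSDP. We prove this for every single-layer network without parallel weight rows and, with high probability, for deep Gaussian networks of comparable widths. The biases are arbitrary in both cases.

On a ball of radius $R$, the hierarchy generically converges to the largest value of a pointwise version of LipSDP, which can exceed the Lipschitz constant. For almost every single-layer network, each bound strictly between the largest pointwise value and LipSDP has minimal degree $\Theta(\sqrt R)$. One explicit denominator removes the obstruction.

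## 1 Introduction

A number $\sqrt\rho$ is a Lipschitz bound for a map $f$ on a set $\mathcal X$ when
$$\rho\|x-y\|^2-\|f(x)-f(y)\|^2\ge 0\qquad\text{for all }x,y\in\mathcal X.\tag{1}$$
For a neural network, the program LipSDP of Fazlyab, Robey, Hassani, Morari and Pappas [1] proves (1) by adding up one quadratic constraint per neuron. Its authors obtain cheaper programs by deleting decision variables. They also add variables that couple different neurons, but only when $y$ is fixed.

What lies *above* LipSDP when both points are free? A ReLU network is described exactly by polynomial constraints, so one can search for a sum-of-squares proof of (1). Such a proof has access to the biases, to every coupling constraint, and to multipliers that vary with the input. For output bounds on a ball, the same hierarchy is asymptotically exact by Schmüdgen's theorem [10].

**Our contributions.** We show that on $\mathbb R^d$ the entire hierarchy typically has the same value as LipSDP. This is an equality for individual networks, and it uses no complexity assumption. On balls, we determine the limit of the hierarchy. For one hidden layer, we also determine the order of the degree needed to pass LipSDP.

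**Our approach.** The left side of (1) grows quadratically and vanishes at $x=y$. The growth forces every multiplier to be nearly constant on large activation regions. The vanishing then eliminates all products of constraints except those that compare a neuron with itself. The remaining sum of squares is a squared Euclidean distance, which yields the matrix inequality of LipSDP.

**Our results.** Theorems 1–3 give the collapse and the degree bounds. Theorem 4 identifies the limit on a ball, and Proposition 1 supplies the denominator. Section 3 exhibits a 3-Lipschitz network with $n$ neurons for which no global certificate proves a bound below $n/2$.

**Related work.** An early version of [1] coupled neurons in the two-point problem, and Pauli et al. [2] showed that this coupling is unsound. That excludes one family of multipliers. Our results cover every constraint derivable from the ReLU description by sums of squares.

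Noori et al. [3] characterize all valid incremental quadratic constraints through $4^n$ copositivity conditions, and show that some improve LipSDP. By our results, a constraint that improves the global bound of a network covered here has no sum-of-squares derivation of any degree. Wang et al. [4] bound the ratio of LipSDP to the maximum over activation patterns for one hidden layer and a scalar output.

The hierarchies of [5, 6] bound the gradient using extra variables for the activation derivatives. They are different proof systems, and our lower bounds do not apply to them. The description we study is standard for output verification [7, 8, 9].

We borrow several ideas from real algebraic geometry. Open cones restrict the degrees in a representation [12], and lowest-order terms at a zero can prevent one [13]. Stengle [14] derived degree bounds from approximation theory, and Putinar and Vasilescu [15] used fixed denominators on unbounded sets. To our knowledge, the exact values of the hierarchy for (1) and its degree threshold have not been determined before.

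### 1.1 Motivating applications

**Robustness certification.** A radius certified from (1) is inversely proportional to $\sqrt\rho$. For the networks covered here, raising the degree of a global certificate cannot enlarge it.

**Closed-loop analysis.** Incremental gain bounds are often needed only on an operating region. Our results quantify how the size of that region enters the degree.

**Notation.** Norms are Euclidean, and $\phi(t)=\max(t,0)$ acts coordinatewise. The letters $c,K$ denote positive constants that may change between occurrences. Throughout, $\rho\ge0$.

## 2 Lipschitz certificates via sums of squares

### 2.1 Problem statement

Consider the network
$$x^0=x\in\mathbb R^d,\qquad x^{k+1}=\phi(W^kx^k+b^k)\quad(0\le k<\ell),\qquad f(x)=W^\ell x^\ell+b^\ell,$$
with $n$ hidden neurons in total. Its *state* is $\xi=(x^0,\dots,x^\ell)\in\mathbb R^{d+n}$. Write $E\xi$ for the input, $p(\xi)$ for the hidden activations, $z(\xi)=A\xi+b$ for the pre-activations, and $C\xi+b^\ell$ for the output. Put $q=p-z$. A bar denotes the linear part of an affine function. Define
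$$F_\rho(v)=\rho\|Ev\|^2-\|Cv\|^2,\qquad s_i(v)=-p_i(v)\bar q_i(v),\qquad Q_{\rho,\lambda}=F_\rho-\sum_i\lambda_is_i .$$
The value of LipSDP-Neuron [1, Theorem 2], with $T=\operatorname{diag}(\lambda)/2$, is
$$\rho_{\rm SDP}=\inf\{\rho:\ Q_{\rho,\lambda}\succeq0\text{ for some }\lambda\ge0\}.$$

### 2.2 Description of the network by polynomial constraints

The set of states is exactly
$$\Gamma=\{\xi:\ p_i(\xi)\ge0,\ q_i(\xi)\ge0,\ p_i(\xi)q_i(\xi)=0\ \text{ for all } i\}.$$
Take two copies $\xi,\eta$ of the variables. We write $\equiv$ for equality modulo the polynomials $p_i(\xi)q_i(\xi)$ and $p_i(\eta)q_i(\eta)$.

**Definition 1 (Certificate).** For $0<R\le\infty$, let $\mathcal P_R$ consist of the polynomials
$$\sum_g\sigma_g\,g+\sum_i\big(\kappa_i\,p_i(\xi)q_i(\xi)+\kappa_i'\,p_i(\eta)q_i(\eta)\big).\tag{2}$$
Here the $\sigma_g$ are sums of squares in $(\xi,\eta)$, and the $\kappa_i,\kappa_i'$ are arbitrary polynomials. The index $g$ runs over all products, including the empty one, of distinct members of the list
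$$p_i(\xi),\ q_i(\xi),\ p_i(\eta),\ q_i(\eta)\quad(1\le i\le n),\qquad 1-\|E\xi\|^2/R^2,\quad 1-\|E\eta\|^2/R^2 .$$
A *certificate* is a representation (2) of $F_\rho(\xi-\eta)$. Let $D(\rho,R)$ be the least $r\ge2$ for which some certificate has all terms of degree at most $r$. Set $D(\rho,R)=\infty$ if there is none.

A certificate proves (1) on the ball of radius $R$, and finding one of given degree is a semidefinite program. The set $\mathcal P_R$ is closed under sums and products. Since
$$s_i(\xi-\eta)\equiv p_i(\xi)q_i(\eta)+q_i(\xi)p_i(\eta),\tag{3}$$
we have $D(\rho,R)=2$ for $\rho>\rho_{\rm SDP}$. The repeated-nonlinearity constraints of [1] are also available in degree two, because $-(p_i-p_j)(q_i-q_j)\equiv p_iq_j+p_jq_i$.

**Definition 2 (Pointwise LipSDP).** For an input $x$ with state $\xi$, let
$$V_x=\{v:\ \bar q_i(v)=0\text{ if }z_i(\xi)>0,\quad p_i(v)=0\text{ if }z_i(\xi)<0\},$$
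$$\rho_x=\inf\{\rho:\ Q_{\rho,\lambda}\ge0\text{ on }V_x\text{ for some }\lambda\ge0\},\qquad \rho_{\rm loc}=\max_x\rho_x .$$

Thus $\rho_x$ is LipSDP after freezing every neuron that is not at its kink. It takes finitely many values, all at most $\rho_{\rm SDP}$.

A *pattern* $\tau\in\{+,-\}^n$ defines the affine space
$$\mathcal A_\tau=\{\xi:\ q_i(\xi)=0\text{ if }\tau_i=+,\quad p_i(\xi)=0\text{ if }\tau_i=-\}.$$
It contains exactly one point $\xi_\tau(x)$ with input $x$. Put $z_i^\tau(x)=z_i(\xi_\tau(x))$. Then $\xi_\tau(x)\in\Gamma$ exactly when $\tau_iz_i^\tau(x)\ge0$ for all $i$.

The network is *in general position* if, for every $\tau$, any collection of the functions $z_i^\tau$ with a common zero has independent linear parts. This holds for all weights and almost all biases. Indeed, a relation $\sum c_i\bar z_i^\tau=0$ and a common zero force $\sum c_iz_i^\tau(0)=0$. This linear equation in $b$ is nontrivial, as one sees from a deepest neuron with $c_i\neq0$.

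### 2.3 Certificates for single-layer neural networks

**Theorem 1 (Collapse and degree threshold).** Let $\ell=1$ and $n\ge2$, with arbitrary biases and output weights.

(a) Suppose the rows of $W^0$ are pairwise linearly independent and $\rho<\rho_{\rm SDP}$. Then there is $c>0$ with $D(\rho,R)\ge c\sqrt R$ for all $R$. In particular, $D(\rho,\infty)=\infty$.

(b) Suppose any $\min(n,d)$ rows of $W^0$ are linearly independent and $\rho>\rho_{\rm loc}$. Then there is $K$ with $D(\rho,R)\le K\sqrt R$ for all $R\ge1$.

The constants depend on the network and on $\rho$. Combining this with Theorem 4 below, almost every single-layer network with $d,n\ge2$ satisfies, for large $R$,
$$D(\rho,R)=\begin{cases}2,&\rho>\rho_{\rm SDP},\\ \Theta(\sqrt R),&\rho_{\rm loc}<\rho<\rho_{\rm SDP},\\ \infty,&\rho<\rho_{\rm loc}.\end{cases}$$

### 2.4 Certificates for multi-layer neural networks

Call $\tau$ *persistent* if some direction $\theta$ satisfies $\tau_i\bar z_i^\tau(\theta)>0$ for all $i$. Call two patterns *linked* if their affine spaces meet. We will use the criterion
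$$\{\bar z_i^\tau:\tau_i\ne\tau_i'\}\text{ linearly independent}\quad\Longrightarrow\quad\tau,\tau'\text{ linked}.\tag{4}$$
To see it, take a common zero $x$ of these $z_i^\tau$. Then $\xi_\tau(x)\in\mathcal A_{\tau'}$.

**Definition 3 (Well-connected network).** A network is *well-connected* if it has a family $\mathcal T$ of persistent patterns with the following properties.

- **(W1)** For each $i$, two members differ exactly in coordinate $i$.
- **(W2)** For $i\ne j$, all four values of $(\tau_i,\tau_j)$ occur.
- **(W3)** Each set $\mathcal T_{i,\pm}=\{\tau\in\mathcal T:\tau_i=\pm\}$ is connected under links.

**Theorem 2 (Collapse at any depth).** For a well-connected network and $\rho<\rho_{\rm SDP}$, there is $c>0$ with $D(\rho,R)\ge c\sqrt R$ for all $R$. In particular, $D(\rho,\infty)=\infty$. If also $b=0$, then $D(\rho,R)=\infty$ for every $R>0$.

**Theorem 3 (Gaussian networks).** Fix $\ell$ and $a\ge1$. Let the input dimension and the hidden widths lie in $[m,am]$. Let $W^0,\dots,W^{\ell-1}$ have independent centered Gaussian entries, with one positive variance per layer. With probability tending to one as $m\to\infty$, the network is well-connected simultaneously for all biases and output weights.

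### 2.5 Variants: bounded domains and denominators

**Theorem 4 (Limit on a ball).** Let $R<\infty$, with any depth.

(a) If $\rho>\rho_x$ for all $\|x\|\le R$, then $D(\rho,R)<\infty$.

(b) If the network is in general position and $\rho<\rho_x$ for some $\|x\|<R$, then $D(\rho,R)=\infty$.

Each of the finitely many values of $\rho_x$ first appears at some radius. In general position, the hierarchy therefore converges to $\max_{\|x\|\le R}\rho_x$ for all but finitely many $R$.

**Proposition 1 (A denominator suffices).** Let the network be in general position, with Lipschitz constant $L$. For $\rho>L^2$ and $R<\infty$, there is an integer $e$ such that $\|\xi-\eta\|^{2e}F_\rho(\xi-\eta)\in\mathcal P_R$.

Such an identity still proves (1) on the ball. For fixed $e$ and degree, finding it is still a semidefinite program.

## 3 Examples

**Two neurons prevent convergence.** Let $w_1,w_2\in\mathbb R^2$ be unit vectors at $120^\circ$, so that $w=w_1+w_2$ is also a unit vector. The function $f(x)=\phi(w_1^\top x)+\phi(w_2^\top x)$ has gradients $0,w_1,w_2,w$, so $L=1$.

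For $k=1,2$, let $v_k$ have input $e_k$ and activations $(w_i+w)^\top e_k/2$. Then $\sum_ks_i(v_k)=0$ and $\sum_kQ_{\rho,\lambda}(v_k)=2\rho-9/4$. Hence $\rho_{\rm SDP}\ge9/8$. Since $V_0$ is the whole space, Theorem 4(b) shows that no certificate, for any degree or radius, proves a bound below $\sqrt{9/8}$.

**The loss is unbounded.** For even $n$ and $t_i=i/n$, let
$$f(x)=\sum_{i=1}^n(-1)^i\phi(x_1+t_ix_2+t_i^2).$$
At any input, the pre-activations are values of one monic quadratic. At most two of them vanish, and the positive ones form at most two intervals of indices. The alternating sum $w$ of the vectors $(1,t_i)$ over these intervals has $\|w\|^2\le8$. Thus $L<3$.

On $V_x$ we have $Cv=w^\top Ev+\sum\pm p_i(v)$, where the sum is over at most two kinks. Moreover, $p_i^2+2s_i\le\bar z_i^2\le2\|Ev\|^2$. Cauchy–Schwarz gives $\|Cv\|^2\le36\|Ev\|^2-6\sum s_i$, so $\rho_{\rm loc}\le36$.

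Now take $v$ with input $e_1$, activation $1$ at even indices, and activation $0$ at odd indices. Every $s_i(v)$ vanishes and $Cv=n/2$, so $\rho_{\rm SDP}\ge n^2/4$. By Theorem 1, no global certificate proves a bound below $n/2$. On a ball, every bound strictly between $6$ and $n/2$ has minimal degree $\Theta(\sqrt R)$.

**Some hypothesis on the rows is needed.** For $f(x)=\phi(x)-\phi(x)$ we have $\rho_{\rm SDP}\ge1$. But $u=p_1-p_2$ satisfies $-u^2\equiv p_1q_2+p_2q_1$. Therefore $F_0(\xi-\eta)=(u(\xi)+u(\eta))^2-2u(\xi)^2-2u(\eta)^2$ has a certificate of degree two.

## 4 Conclusions and future work

For well-connected ReLU networks, the $n$ multipliers of LipSDP-Neuron already achieve the best global bound that any certificate of the form (2) can prove. Improvement requires a bounded domain, a denominator, additional variables, or constraints justified by other means.

Two questions remain. We proved the matching $O(\sqrt R)$ bound only for one hidden layer. Our lower bounds also need both points to vary, so they do not determine the value of the fixed-point program in the appendix of [1].

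## References

[1] M. Fazlyab, A. Robey, H. Hassani, M. Morari, G. J. Pappas. Efficient and accurate estimation of Lipschitz constants for deep neural networks. arXiv:1906.04893.

[2] P. Pauli, A. Koch, J. Berberich, P. Kohler, F. Allgöwer. Training robust neural networks using Lipschitz bounds. *IEEE Control Systems Letters* 6, 2022.

[3] S. Vahedi Noori, B. Hu, G. Dullerud, P. Seiler. A complete set of quadratic constraints for repeated ReLU and generalizations. arXiv:2407.06888.

[4] Z. Wang, G. Prakriya, S. Jha. A quantitative geometric approach to neural-network smoothness. arXiv:2203.01212.

[5] F. Latorre, P. Rolland, V. Cevher. Lipschitz constant estimation of neural networks via sparse polynomial optimization. arXiv:2004.08688.

[6] T. Chen, J.-B. Lasserre, V. Magron, E. Pauwels. Semialgebraic optimization for Lipschitz constants of ReLU networks. arXiv:2002.03657.

[7] A. Raghunathan, J. Steinhardt, P. Liang. Semidefinite relaxations for certifying robustness to adversarial examples. arXiv:1811.01057.

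[8] M. Newton, A. Papachristodoulou. Sparse polynomial optimisation for neural network verification. arXiv:2202.02241.

[9] G. Azuma, S. Kim, M. Yamashita. Order-2 tightness of block-sparse SOS relaxations for one-layer ReLU network verification with a matching input-sharing graph. arXiv:2607.20013.

[10] K. Schmüdgen. The $K$-moment problem for compact semi-algebraic sets. *Math. Ann.* 289, 1991.

[11] C. Scherer, C. Hol. Matrix sum-of-squares relaxations for robust semi-definite programs. *Math. Program.* 107, 2006.

[12] V. Powers, C. Scheiderer. The moment problem for non-compact semialgebraic sets. *Adv. Geom.* 1, 2001.

[13] C. Scheiderer. Sums of squares of regular functions on real algebraic varieties. *Trans. AMS* 352, 2000.

[14] G. Stengle. Complexity estimates for the Schmüdgen Positivstellensatz. *J. Complexity* 12, 1996.

[15] M. Putinar, F.-H. Vasilescu. Solving moment problems by dimensional extension. *Ann. of Math.* 149, 1999.

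[16] I. J. Schoenberg. Metric spaces and positive definite functions. *Trans. AMS* 44, 1938.

[17] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Appendix

### A.1 Two lemmas for the lower bounds

**Lemma 1.** Let $U$ be a closed ball of positive radius, and let $\gamma\le1$. Let $h_k$ be polynomial maps into Euclidean spaces of any dimensions, with degrees at most $r_k$, where $r_k\ge1$. Suppose that $r_k^2/T_k\to0$ and
$$\|h_k(t\theta)\|\le K(1+t)^\gamma\qquad(\theta\in U,\ 0\le t\le T_k).$$
Then $h_k$ minus its affine part tends to zero uniformly on bounded sets. If $\gamma<1$, its linear part also tends to zero. If $\gamma<0$, so does its constant part.

*Proof.* Drop the index $k$, and let $H_j$ be the homogeneous parts of $h$. For $\theta\in U$, the polynomial
$$\psi(t)=\frac{h(t\theta)-h(0)}t=\sum_{j\ge0}H_{j+1}(\theta)t^j$$
has norm at most $3K$ on $[1,T]$.

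Markov's inequality says that differentiating a polynomial of degree at most $r$ multiplies its supremum on this interval by at most $\delta=2r^2/(T-1)$. It applies to vector values by pairing with unit vectors. Thus $\|\psi^{(j)}(1)\|\le3K\delta^j$, and Taylor expansion at $1$ gives
$$\|H_{j+1}(\theta)\|=\|\psi^{(j)}(0)\|/j!\le3Ke^\delta\delta^j/j!.$$

Fix a bounded set. A polynomial of degree $j$ bounded by $1$ on $U$ is bounded by $\kappa^j$ on this set, where $\kappa$ depends only on the two sets. This is Chebyshev's growth bound, applied on lines through the center of $U$. Hence $\sum_{j\ge2}\|H_j\|\le3K\kappa e^\delta(e^{\kappa\delta}-1)\to0$ there.

For each fixed $t>0$, it follows that $\limsup\sup_U\|H_1\|\le K((1+t)^\gamma+1)/t$. If $\gamma<1$, let $t\to\infty$. In that case we also have $\limsup\|h(0)\|\le K(1+t)^\gamma$ for every $t$, which settles the case $\gamma<0$. ∎

The next lemma uses Schoenberg's negative-type identity [16].

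**Lemma 2.** Let $Q$ be a quadratic form and $Y$ a set. Suppose $Q(\xi-\eta)=\lim_k\|\Psi_k(\xi)-\Psi_k(\eta)\|^2$ for all $\xi,\eta\in Y$, where the $\Psi_k$ take values in Euclidean spaces. Then $Q\ge0$ on $\operatorname{span}(Y-Y)$.

*Proof.* Every vector of the span is $\sum c_j\xi_j$ with $\xi_j\in Y$ and $\sum c_j=0$. Then
$$Q\Big(\sum_j c_j\xi_j\Big)=-\frac12\sum_{i,j}c_ic_jQ(\xi_i-\xi_j)=\lim_k\Big\|\sum_j c_j\Psi_k(\xi_j)\Big\|^2\ge0.\qquad∎$$

### A.2 Proof of Theorem 2

Suppose there are certificates for a fixed $\rho$, with degrees $r_k\ge2$ and finite radii $R_k$, such that $r_k^2/R_k\to0$. We show that $\rho\ge\rho_{\rm SDP}$.

Note that $R_k\to\infty$. We suppress $k$ and write $\sigma_g=\|h_g\|^2$. Put $Y=\Gamma\cap\bigcup_{\tau\in\mathcal T}\mathcal A_\tau$. The family $\mathcal T$ is connected, by (W1), (W3) and (4).

**Step 1: the multipliers become constant.** Let $|g|$ be the number of factors of $g$ other than ball constraints. Call $(\tau,\tau')\in\mathcal T^2$ *compatible* with $g$ if each factor $p_i(\xi)$ has $\tau_i=+$, each factor $q_i(\xi)$ has $\tau_i=-$, and likewise for $\eta$ and $\tau'$. For an incompatible pair, $g$ vanishes on $\mathcal A_\tau\times\mathcal A_{\tau'}$.

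Fix a compatible pair. By persistence, there are a point $w_0$ and a ball $U$ in $\mathbb R^{2d}$ such that
$$\tau_iz_i^\tau(x)\ge c(1+t),\qquad\tau'_iz_i^{\tau'}(y)\ge c(1+t)$$
for all $i$, whenever $(x,y)=w_0+t\theta$ with $\theta\in U$ and $t\ge0$. For $t\le cR_k$ and large $k$, the ball constraints are at least $1/2$ there.

At the corresponding states, every term of (2) is nonnegative, and their sum is at most $K(1+t)^2$. Therefore
$$\|h_g(\xi_\tau(x),\xi_{\tau'}(y))\|\le K(1+t)^{1-|g|/2}.$$
Apply Lemma 1 with origin $w_0$, and pass to a subsequence. Pointwise on the whole of $\mathcal A_\tau\times\mathcal A_{\tau'}$, we obtain:

- If $|g|=0$, then $h_g$ differs from an affine map, depending on $k$, by $o(1)$.
- If $|g|\ge1$, then $\sigma_g$ tends to a constant $c_g(\tau,\tau')\ge0$.
- If $|g|\ge3$, that constant is zero.

Compatible pairs whose affine spaces meet have the same constant.

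**Step 2: the coupling terms disappear.** Fix $\xi\in Y$. Since $F_\rho(0)=0$, every term of (2) vanishes at $(\xi,\xi)$ for large $k$. Each $\tau\in\mathcal T$ has a state with nonzero pre-activations. Hence $c_g(\tau,\tau)=0$ whenever $(\tau,\tau)$ is compatible with $g$.

Let $|g|\in\{1,2\}$. Suppose all its neuron factors involve $\xi$. Then compatibility places no condition on $\tau'$, so connectedness of $\mathcal T$ gives $c_g(\tau,\tau')=c_g(\tau,\tau)=0$. The same holds if they all involve $\eta$.

Otherwise the compatible pairs form a product $\mathcal T_{i,\epsilon}\times\mathcal T_{j,\epsilon'}$, on which $c_g$ is constant by (W3). This constant is zero if the two families intersect. By (W1) and (W2), they are disjoint only when $i=j$ and $\epsilon'=-\epsilon$.

Concatenate the maps $h_g$ with $|g|=0$ into one map $h$. The ball constraints tend to $1$. So there are $\mu_i,\nu_i\ge0$ such that, on $Y\times Y$,
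$$F_\rho(\xi-\eta)=\lim_k\|h(\xi,\eta)\|^2+\sum_i\big(\mu_i\,p_i(\xi)q_i(\eta)+\nu_i\,q_i(\xi)p_i(\eta)\big).\tag{5}$$

**Step 3: the remainder is a squared distance.** By Step 1,
$$h(\xi,\eta)-h(\xi',\eta)-h(\xi,\eta')+h(\xi',\eta')\to0$$
when $\xi,\xi'\in\mathcal A_\tau$ and $\eta,\eta'\in\mathcal A_{\tau'}$. Telescoping along links, in each argument separately, extends this to all points of $Y$.

Fix $o\in Y$ and put $\Psi_k(\xi)=h(\xi,o)$. Take $\xi'=\eta$ and $\eta'=o$, and use $h(\eta,\eta)=0$. This gives $h(\xi,\eta)=\Psi_k(\xi)-\Psi_k(\eta)+o(1)$.

Average (5) with its version for $(\eta,\xi)$. With $\lambda=(\mu+\nu)/2$, identity (3) yields
$$Q_{\rho,\lambda}(\xi-\eta)=\lim_k\|\Psi_k(\xi)-\Psi_k(\eta)\|^2 .$$

**Step 4: the states span.** Suppose an affine function $c_0+w^\top E\xi+\sum c_ip_i(\xi)$ vanishes on $Y$. Then it vanishes on each $\mathcal A_\tau$ with $\tau\in\mathcal T$, because $Y$ contains a relatively open subset of that space.

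If some $c_i$ with $i\ge1$ is nonzero, choose such an $i$ in the deepest possible layer. Take $\tau,\tau'$ from (W1). The points $\xi_\tau(x)$ and $\xi_{\tau'}(x)$ differ only at neuron $i$ and in deeper layers. Subtraction gives $c_iz_i^\tau(x)=0$ for all $x$, contradicting persistence. So these coefficients vanish, and then $w$ and $c_0$ vanish too.

Hence $Y-Y$ spans $\mathbb R^{d+n}$. Lemma 2 gives $Q_{\rho,\lambda}\succeq0$, which proves the degree bound.

A global certificate is a certificate for every $R$, so $D(\rho,\infty)=\infty$ for $\rho<\rho_{\rm SDP}$. If $b=0$, rescaling $(\xi,\eta)$ shows that $D(\rho,R)$ is the same for all finite $R$. It must therefore be infinite. ∎

### A.3 Proof of Theorem 1(a)

Choose a two-dimensional subspace on which the rows of $W^0$ remain pairwise independent. Their kernels cut it into $2n$ sectors. Let $\mathcal T$ consist of the patterns of these sectors.

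Consecutive patterns differ in one coordinate, so they are linked by (4). Each $\mathcal T_{i,\pm}$ is an arc of this cycle, and any two of the lines determine four quadrants. Thus (W1)–(W3) hold, and Theorem 2 applies. ∎

### A.4 Proof of Theorem 3

Rescaling a layer affects neither persistence nor criterion (4), so take the variances to be $1/m$. Constants depend only on $\ell$ and $a$. We work with the bias-free network and write $\zeta_i(x)$ for its pre-activations. The standard Gaussian estimates below are in [17].

**Step 1: norms and distances.** With probability tending to one, $\|W^k\|\le K$ for all $k<\ell$.

Fix $u,u'$ with $u^\top u'\ge0$. With probability at least $1/4-0.08>1/6$, a row $w$ satisfies
$$w^\top u\ge0,\qquad w^\top u'\ge0,\qquad|w^\top(u-u')|\ge\|u-u'\|/(10\sqrt m).$$
Hence $\|\phi(W^ku)-\phi(W^ku')\|\ge c\|u-u'\|$, except with probability $e^{-cm}$. Hidden activations are nonnegative, so this estimate iterates through the layers. It includes the case $u'=0$.

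**Step 2: property (W3).** Fix a unit vector $x_0$. By Step 1, its images in all layers have norm at least $c$, with probability tending to one. Given the preceding layers, the pre-activations of a layer at $x_0$ are independent centered Gaussians. So for a small constant $\varepsilon$, with probability tending to one, each layer has at least $0.4m$ positive pre-activations, and at most $m/(40\ell)$ of absolute value at most $\varepsilon/\sqrt m$.

Let $\Omega$ be the open ball of radius $\delta<1/2$ about $x_0$. Within $\Omega$, at most $Km\delta^2/\varepsilon^2$ pre-activations of a layer move by more than $\varepsilon/\sqrt m$. Choose the constant $\delta$ so that this is at most $m/(40\ell)$.

Consider any pattern $\tau$ such that, for some $x\in\Omega$, we have $\tau_i\zeta_i(x)\ge0$ for all $i$. It differs from the pattern of $x_0$ in at most $m/20$ places. In particular it is *rich*, meaning that it has at least $m/5$ active neurons in each layer.

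For rich $\tau$ and $|J|\le m/10$, the forms $\bar z_i^\tau$ with $i\in J$ are almost surely independent. Indeed, there are disjoint paths from distinct inputs to the neurons of $J$, passing through active neurons outside $J$. Give these paths weight one and all other edges weight zero. The forms become distinct coordinates, so one of their maximal minors is a nonzero polynomial in the weights. There are finitely many pairs $(\tau,J)$, so almost surely independence holds for all of them.

Let $\mathcal T$ consist of the patterns at points of $\Omega$ where no $\zeta_i$ vanishes. They are persistent, and any two differ in at most $m/10$ places. By (4), any two are linked, whatever the biases. This proves (W3).

**Step 3: property (W2).** Let $M=m^e$, where the constant integer $e$ is chosen below. For large $m$, a volume argument gives $M^2$ fixed points of $\Omega$ at mutual distances at least $\delta/2$. Their inner products are nonnegative. By Step 1, with probability tending to one, their images in every layer have norms at most $K$ and mutual distances at least $c$. Call this event $\mathcal E$. These constants do not depend on $e$.

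For any fixed set of at least $M/2$ vectors with these two bounds, Sudakov's inequality gives $\mathbb E\max_u\sqrt m\,w^\top u\ge c\sqrt{\log M}$. The maximum is a $K$-Lipschitz function of a standard Gaussian vector. Concentration therefore gives
$$\Pr\big(\max_uw^\top u\le0\big)\le M^{-c'},\tag{6}$$
with $c'>0$ independent of $e$.

Fix a sign $\epsilon$ and neurons $i\ne j$, where $j$ is not in an earlier layer than $i$. Split the points into $M$ blocks of size $M$. Condition on the layers before $i$, and apply (6) to each block. By Markov's inequality, the probability that $\mathcal E$ holds and fewer than half the blocks contain a point with $\epsilon\zeta_i>0$ is at most $2M^{-c'}$.

The set of points with $\epsilon\zeta_i>0$, together with their images feeding neuron $j$, is independent of row $j$. By (6), the probability that $\mathcal E$ holds, this set has at least $M/2$ points, and $\zeta_j$ misses a strict sign on it is at most $2M^{-c'}$.

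Choose $e$ with $ec'\ge3$, and sum over the $O(m^2)$ triples $(i,j,\epsilon)$. With probability tending to one, all four strict sign pairs occur in $\Omega$ for all $i\ne j$. The zeros of the pre-activations in $\Omega$ lie in finitely many hyperplanes, so a small perturbation gives (W2).

**Step 4: property (W1).** Join two points of $\Omega$ at which $\zeta_i$ has opposite signs. Perturb the endpoints so that they avoid every hyperplane $\bar z_j^\tau=0$ with $\tau$ rich. Arrange also that the segment avoids every subspace $\bar z_j^\tau=\bar z_{j'}^\tau=0$ with $j\ne j'$ and $\tau$ rich. This is possible because these subspaces have codimension two, by Step 2.

Along the segment, pre-activations vanish at finitely many points and one at a time. The patterns on the two sides of a sign change of $\zeta_i$ give (W1). ∎

### A.5 Two lemmas for the upper bounds

The *preordering* of a finite list of polynomial inequalities consists of the sums $\sum\sigma_gg$ over their products, with $\sigma_g$ sums of squares. An equation counts as two inequalities. We use two results for a list that defines a compact set $\mathcal K$.

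- Every polynomial that is strictly positive on $\mathcal K$ lies in the preordering [10].
- Every symmetric polynomial matrix that is positive definite on $\mathcal K$ equals $\sum_gg\,H_g^\top H_g$ for some polynomial matrices $H_g$. This is [11], applied to the list of all products. Its Archimedean hypothesis follows from [10].

**Lemma 3.** (i) If $\rho>\rho_x$, then $Q_{\rho,\lambda}$ is positive definite on $V_x$ for some $\lambda\ge0$.

(ii) On a convex set $\mathcal X$, the squared Lipschitz constant of $f$ is at most $\max_{x\in\mathcal X}\rho_x$.

*Proof.* (i) We have $-s_i\ge(p_i^2-\bar z_i^2)/2$. Choose one sufficiently large multiplier per layer, from the last layer backwards, and then a large $\rho^*$. This gives $Q_{\rho^*,\lambda^*}\succ0$. Mix a small amount of this form into a feasible form whose parameter lies strictly between $\rho_x$ and $\rho$. Then increase the parameter to $\rho$.

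(ii) Along a segment, the state is piecewise affine. At an interior point $x$ of a piece, its velocity $v$ lies in $V_x$, and $s_i(v)\ge0$ by (3). Hence $\|Cv\|^2\le\rho_x\|Ev\|^2$. Integrate along the segment. ∎

Now introduce a variable $t$ that multiplies the biases, and put $q_i(\xi,t)=\bar q_i(\xi)-tb_i$. For $\omega=(\xi,\eta,t)$, define a quadratic form in $u$ by
$$G_\omega(u)=\|\xi-\eta\|^2\|u\|^2-\langle\xi-\eta,u\rangle^2+\sum_i\big[p_i(\xi)p_i(\eta)\,\bar q_i(u)^2+q_i(\xi,t)q_i(\eta,t)\,p_i(u)^2\big].$$
Modulo the complementarity equations for the biases $tb$, we have $G_\omega(\xi-\eta)\equiv0$, and (3) still holds.

Suppose $\xi,\eta$ are states for the biases $tb$. Then $G_\omega\succeq0$. If $\xi\ne\eta$, its kernel is the line through $\xi-\eta$. If $\xi=\eta$, its kernel is the space of Definition 2 for the signs of that state.

**Lemma 4.** Let $\mathcal K$ be a compact set defined by the state constraints on $\xi,\eta$ with biases $tb$, together with finitely many other polynomial constraints. Suppose that for each $\omega\in\mathcal K$, some $Q_{\rho,\lambda}$ with $\lambda\ge0$ is positive definite on $\ker G_\omega$. Then $F_\rho(\xi-\eta)$ lies in the preordering.

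*Proof.* At each $\omega$, the form $Q_{\rho,\lambda}+\kappa G_\omega$ is positive definite for large $\kappa$. We may perturb $\lambda$ to be strictly positive. Positive definiteness is an open condition, and it is convex in $(\lambda,\kappa)$. A partition of unity therefore gives a continuous positive choice of $(\lambda,\kappa)$ on $\mathcal K$.

Approximate the square roots of these functions uniformly by polynomials. We obtain squares $\lambda_i(\omega)$ and $\kappa(\omega)$ such that
$$P_\omega=Q_{\rho,\lambda(\omega)}+\kappa(\omega)G_\omega\succ0\quad\text{on }\mathcal K.$$
By [11], $P_\omega(\xi-\eta)$ lies in the preordering. By (3), so does
$$F_\rho(\xi-\eta)=P_\omega(\xi-\eta)+\sum_i\lambda_i(\omega)s_i(\xi-\eta)-\kappa(\omega)G_\omega(\xi-\eta).\qquad∎$$

### A.6 Proof of Theorem 4

**(a)** Apply Lemma 4 with $t=1$ and the ball constraints. Its hypothesis holds at $\xi=\eta$ by Lemma 3(i). It holds at $\xi\neq\eta$, with $\lambda=0$, by Lemma 3(ii).

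**(b)** Suppose a certificate exists and $\|x\|<R$. Let $\xi_0$ be the state of $x$, and let $Z=\{i:z_i(\xi_0)=0\}$. Define
$$Y=\{v\in V_x:\ p_i(v)\ge0,\ \bar q_i(v)\ge0,\ p_i(v)\bar q_i(v)=0\ \text{ for }i\in Z\}.$$
For $v\in Y$ and small $t\ge0$, the point $\xi_0+tv$ is a state with input inside the ball.

Let $\tau$ agree with the signs of $\xi_0$ outside $Z$. Then $\xi_\tau(x)=\xi_0$, so the forms $\bar z_i^\tau$ with $i\in Z$ are independent by general position. Consequently, the map $v\mapsto(p_i(v),\bar q_i(v))_{i\in Z}$ sends $Y$ onto all tuples of nonnegative complementary pairs. Its kernel in $V_x$ is contained in $Y$. Hence $Y-Y$ spans $V_x$.

Evaluate the certificate at $(\xi_0+tv,\xi_0+tw)$ with $v,w\in Y$. Discard the terms whose product $g$ vanishes for all such points. Each remaining factor is either positive at $t=0$ or a *kink factor*, equal to $t$ times one of $p_i(v),\bar q_i(v),p_i(w),\bar q_i(w)$ with $i\in Z$.

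Suppose the kink factors of $g$ are all positive at some pair $(v,v)$ with $t>0$. The term vanishes on the diagonal, so $\sigma_g(\xi_0,\xi_0)=0$. Being a sum of squares, $\sigma_g$ is then $O(t^2)$. This covers all terms with at most two kink factors, except the products $p_i(v)\bar q_i(w)$ and $\bar q_i(v)p_i(w)$. Terms with three or more kink factors are $O(t^3)$.

Divide by $t^2$ and let $t\downarrow0$. There are matrices $H,H'$ and constants $\mu_i,\nu_i\ge0$ such that
$$F_\rho(v-w)=\|Hv+H'w\|^2+\sum_{i\in Z}\big(\mu_i\,p_i(v)\bar q_i(w)+\nu_i\,\bar q_i(v)p_i(w)\big).$$
Taking $v=w$ gives $H'w=-Hw$ on $Y$. Symmetrizing gives $Q_{\rho,\lambda}(v-w)=\|Hv-Hw\|^2$, where $\lambda=(\mu+\nu)/2$ on $Z$ and $\lambda=0$ elsewhere. Lemma 2 yields $\rho\ge\rho_x$. ∎

### A.7 Proof of Theorem 1(b)

If $n\le d$, all pre-activations vanish at some input. Then $\rho_{\rm loc}=\rho_{\rm SDP}$, and degree two suffices. So assume $n>d$, which makes $W^0$ injective. Fix $\rho'\in(\rho_{\rm loc},\rho)$.

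**Step 1: a global certificate with a linear denominator.** Let
$$S(\omega)=t+\sum_i\big(p_i(\xi)+q_i(\xi,t)+p_i(\eta)+q_i(\eta,t)\big).$$
The state constraints, together with $t\ge0$ and $S=1$, define a compact set. We check the hypothesis of Lemma 4 for $\rho'$ in three cases.

- If $t>0$, then $\xi/t,\eta/t\in\Gamma$, and Lemma 3 applies.
- If $t=0$ and $\xi\ne\eta$, the bias-free network is $\lim_{s\to\infty}f(sx)/s$. Its squared Lipschitz constant is therefore at most $\rho_{\rm loc}$, and $\lambda=0$ works.
- If $t=0$ and $\xi=\eta$, the input $x$ is nonzero. At most $d-1$ rows are orthogonal to $x$, and these rows are independent. Choose $x'$ at which their original pre-activations vanish. For large $s$, the original network has the same signs at $x'+sx$ as the bias-free network has at $x$. Lemma 3(i) applies there.

Lemma 4 gives a polynomial identity in $\omega$. From now on, write $S$ for $S(\xi,\eta,1)$, and note that $S-1\in\mathcal P_\infty$. Substitute $\omega=(\xi,\eta,1)/S$ in the identity and clear denominators. For some even $e$, we get
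$$S^eF_{\rho'}(\xi-\eta)\in\mathcal P_\infty.\tag{7}$$

**Step 2: removing the denominator.** Let $R\ge1$. For a constant $K$, the polynomial $KR^2-z_i^2$ has a degree-two representation in $\mathcal P_R$. Also,
$$2R^2+z_i^2-2R(p_i+q_i)\equiv(R-p_i)^2+(R-q_i)^2 .$$
Hence $\Lambda-S$ has a degree-two representation, for some $\Lambda=KR\ge2$.

By the Markov–Lukács theorem, a polynomial $\pi$ that is nonnegative on $[1,\Lambda]$ is a combination of $1$, $s-1$, $\Lambda-s$ and $(s-1)(\Lambda-s)$, with sum-of-squares coefficients and terms of degree at most $\deg\pi$. So $\pi(S)\in\mathcal P_R$, with degree $\deg\pi+O(1)$.

Choose $\varepsilon\in(0,1)$ with $(1-\varepsilon)\rho\ge(1+\varepsilon)\rho'$. With $T_j$ the Chebyshev polynomial, put
$$\chi(s)=T_j\Big(\frac{\Lambda+1-2s}{\Lambda-1}\Big)\Big/T_j\Big(\frac{\Lambda+1}{\Lambda-1}\Big),\qquad\pi=(1-\chi)^e .$$
We have $\chi(0)=1$, and $|\chi|\le2\exp(-2j/\sqrt\Lambda)$ on $[1,\Lambda]$. Thus $|\pi-1|\le\varepsilon$ there for some $j=O(\sqrt R)$.

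Since $\pi(s)$ is $s^e$ times a square, (7) gives $\pi(S)F_{\rho'}(\xi-\eta)\in\mathcal P_\infty$, with degree $O(\sqrt R)$. Finally, for $v=\xi-\eta$,
$$(1-\varepsilon)F_\rho(v)=\pi(S)F_{\rho'}(v)+\big((1-\varepsilon)\rho-\pi(S)\rho'\big)\|Ev\|^2+\big(\pi(S)-1+\varepsilon\big)\|Cv\|^2 .$$
The last two coefficients are polynomials in $S$ that are nonnegative on $[1,\Lambda]$. So all three terms lie in $\mathcal P_R$ with degree $O(\sqrt R)$. ∎

### A.8 Proof of Proposition 1

Set $t=1$. Consider the compact set of triples $(\xi,\eta,u)$ defined by the state and ball constraints, together with
$$\|u\|^2=1,\qquad s_i(u)\ge0\ \ (1\le i\le n),\qquad G_\omega(u)=0 .$$
We claim that $F_\rho(u)>0$ on this set. If $\xi\ne\eta$, then $u$ is a multiple of $\xi-\eta$, and the claim follows from $\rho>L^2$.

Suppose $\xi=\eta$, with input $x$. Then $u\in V_x$ and $p_i(u)=\delta_i\bar z_i(u)$ for slopes $\delta_i\in[0,1]$. Away from the kinks, these may be taken to be the actual slopes at $x$. It follows that $Eu\ne0$ and $Cu=J(\delta)Eu$, where the matrix $J$ is affine in each slope. By general position, every choice of zero–one slopes at the kinks occurs on an open set near $x$. So $J(\delta)$ is a convex combination of Jacobians of $f$, and $\|J(\delta)\|\le L$. This proves the claim.

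By [10], $F_\rho(u)$ lies in the preordering of this set. Average the representation over $u\mapsto-u$. The constraints and $F_\rho$ are even in $u$, and each square is replaced by the squares of its even and odd parts.

Substitute $u=(\xi-\eta)/\|\xi-\eta\|$, and multiply by a large power of $\|\xi-\eta\|^2$. Every multiplier becomes a polynomial sum of squares, and the terms containing $\|u\|^2-1$ vanish. By (3) and $G_\omega(\xi-\eta)\equiv0$, the remaining terms lie in $\mathcal P_R$. ∎
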